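# Semialgebraic methods with inexact line searches need quadratic memory for a convergence rate invariant under linear transformations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider deterministic line search methods in $N$ variables that keep $M$ real numbers between iterations and update them by semialgebraic formulas. Stepsizes are arbitrary subject to the Wolfe conditions. If $M\le N^2/25-O(N)$, no such method has a linear rate of convergence independent of linear transformations of the variables. In a fixed dimension, its convergence factor can be brought arbitrarily close to one on linear transforms of functions whose gradient differs from the identity by a map with arbitrarily small Lipschitz constant. This holds for line searches of any positive tolerance and for any initial content of the memory. If the constant in front of the rate must also be independent of the transformation, the necessary and sufficient memory is $N^2/4+O(N)$.

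**Keywords:** Unconstrained minimization, variable metric methods, limited-memory methods, invariance property, lower bounds

## 1 Introduction

We study how much storage a line search method needs if its speed is not to depend on a linear transformation of the variables. Such a method minimizes $f:\mathbb R^N\to\mathbb R$ by steps $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$ and $f^*=\min f$. The direction satisfies $g_k^Td_k<0$, and $t_k>0$ is any stepsize allowed by the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k,\tag{1.1}$$

where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$.

For $0\le\delta<1$, let $\mathcal F_\delta$ be the set of differentiable functions $F$ for which $\nabla F(u)-u$ is $\delta$-Lipschitz. We consider the problems

$$f(x)=F(Rx),\qquad F\in\mathcal F_\delta,\quad R\ \text{nonsingular}.\tag{1.2}$$

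For $\delta=0$ these are the strictly convex quadratics. For small $\delta$ they are almost quadratic, and all their ill-conditioning comes from $R$.

A method has an *invariant rate* if there is $\gamma<1$ such that $\limsup_k(f_k-f^*)^{1/k}\le\gamma$ in every run on every problem (1.2). It has an *invariant bound* if, for a single constant $C$, every such run satisfies $f_k-f^*\le C\gamma^k(f_0-f^*)$. Both constants may depend on $N,\delta,\varepsilon_1,\varepsilon_2$.

Our results concern deterministic methods and any fixed $\delta>0$.

- A semialgebraic method that stores $M$ numbers has no invariant rate if $M+2N+1<4\lfloor N/10\rfloor^2$. If $M=mN$ and $N$ is large, transformations that differ from the identity in $m+3$ columns already defeat it. This is the main result, Theorem 2.2.
- A semialgebraic method has no invariant bound if $M+2N+1<\lfloor(N-1)^2/4\rfloor$ (Theorem 2.3). Memory $\lfloor N^2/4\rfloor+1$ suffices (Theorem 3.1).
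- For methods that only form linear combinations of $m\le N/2-1$ stored vectors, the rules may be arbitrary and the slowdown is explicit (Theorem 2.1).

In the lower bounds the stepsizes are chosen adversarially, within an arbitrarily small positive tolerance of exact line minimization. Section 2 proves the lower bounds and Section 3 the upper bound. Section 4 applies them to known methods and lists what remains open.

## 2 Lower bounds for limited-memory methods

The question comes from Vlček and Lukšan [17], who suggest that lack of invariance explains the poor behaviour of some limited-memory methods on ill-conditioned problems. They construct invariant approximations $UU^T$ of rank $m$ to the inverse Hessian. A method using only these matrices degenerates, so they add a correction that is not invariant. We show that, in the class defined below, no other limited-memory design avoids this loss.

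Both nonquadraticity and limited memory are needed for a negative answer. On quadratics, a few vectors give finite termination, even without exact line searches [5]. With a full matrix, the BFGS method satisfies, for twice differentiable $F$,

$$f_k-f^*\le\left(1-2\varepsilon_1(1-\varepsilon_2)\,\frac{1-\delta}{1+\delta}\,e^{-c/k}\right)^k(f_0-f^*),$$

where $c$ depends only on $R$, $\delta$ and the initial matrix. This is Theorem 4.1 of [6], applied in the variables $Rx$. Thus the transformation only delays BFGS.

Memory lower bounds for convex minimization, asked for in [18], are known for nonsmooth functions and memory measured in bits [9, 10]. They give a slowdown polynomial in $N$; see [19] for feasibility problems. For smooth functions, slow infinite runs of subspace methods with prescribed kinds of memory are constructed in [8]. Logarithmic dependence on ill-conditioning is shown to be necessary in [7], in a dimension that grows with the number of iterations. In our results the dimension is fixed, the memory rule is not prescribed, and the slowdown is unbounded.

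We use the resisting oracle idea of [11]. Our vector $e$ below plays the role of a direction orthogonal to the marked subspace of [10]. Section 2.3 is an algebraic counterpart of memory bounds for learning from linear equations [15, 16, 4, 13], extended to a learner that starts with side information. Measuring real-valued information by ranks of Jacobians goes back to [2].

A *semialgebraic method with memory $M$* has the state $\omega=(x,f,g,\sigma)\in\mathbb R^n$, where $\sigma\in\mathbb R^M$ and $n=M+2N+1$. It computes

$$d=\Psi(\omega),\qquad\sigma_+=\Phi(\omega,t,f_+,g_+).$$

We omit the index $k$ and write $+$ for $k+1$. The maps $\Psi,\Phi$ are semialgebraic and defined everywhere, and $g^Td<0$ whenever $g\ne0$. Only states with $g\neq0$ are considered.

This covers any bounded number of arithmetic operations, roots, comparisons and eigenvalue computations per iteration. Where a given formula breaks down, we may put $d=-g$ and $\sigma_+=0$. Work space within an iteration is not counted. Some restriction on the maps is necessary, since interleaving digits stores a whole matrix in one real number.

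A step is *$\tau$-accurate* if $|g_+^Td|\le\tau|g^Td|$. With $|\cdot|$ the Euclidean norm, put

$$u=Rx,\qquad p=\frac{Rd}{|Rd|},\qquad\ell=-\frac{g^Td}{|Rd|}=-\nabla F(u)^Tp.$$

The stepsize $t=\lambda\ell/|Rd|$ moves $u$ to $u+\lambda\ell p$. The slope of $F$ along $p$ grows at a rate between $1-\delta$ and $1+\delta$. Hence a $\tau$-accurate step satisfies

$$\frac{1-\tau}{1+\delta}\le\lambda\le\frac{1+\tau}{1-\delta},\qquad f_+-f\le\left(1-\frac{(1+\delta)\lambda}2\right)g^Ts.\tag{2.1}$$

In particular it satisfies (1.1) when $\delta$ and $\tau$ are small enough. Since $\mathcal F_\delta$ shrinks with $\delta$, we assume $0<\delta,\tau\le1/10$ throughout Section 2. Then every $\tau$-accurate step decreases $f$.

### 2.1 Construction of slow runs

We first reduce the problem to a game of $J$ rounds. Fix $R$, a number $\eta\in(0,1)$, a starting state and a unit vector $e$. In each round the method gives $d$, and thus $\ell$, and two players move as follows.

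(1) Proposer names $\hat\lambda\in[1/2,2]$. Chooser answers with $\lambda$, where $|\lambda-\hat\lambda|<\eta$.

(2) Proposer names $\hat\varphi\in\mathbb R$ and $\hat\xi\in\mathbb R^N$ with $|\hat\varphi|,|\hat\xi|\le2$. Chooser answers with $\varphi,\xi$, where $|\varphi-\hat\varphi|<\eta$ and $|\xi-\hat\xi|<\eta$.

The method then updates its state using

$$t=\lambda\ell/|Rd|,\qquad x_+=x+td,\qquad f_+=f+\ell^2\varphi,\qquad g_+=g+\ell R^T\xi.\tag{2.2}$$

Chooser wins if in every round $g_+\ne0$ and

$$|e^TRd|\le\eta|Rd|.\tag{2.3}$$

We say that $R$ *blocks* the starting state if Chooser has a winning strategy for some $e$.

Fix a radial $C^\infty$ function $\psi$, equal to one for $|v|\le1/2$ and supported in the open unit ball. The function

$$u\mapsto\psi\big((u-z)/\rho\big)\big(\alpha+w^T(u-z)\big)\tag{2.4}$$

is affine on the ball $B(z,\rho/2)$. Its Hessian has norm at most $A(|\alpha|/\rho^2+|w|/\rho)$, with an absolute constant $A\ge1$. From now on,

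$$\beta=\frac\delta{2A},\qquad\mu=\frac{\beta\tau}{20J},\qquad\eta=\frac{\beta\mu^2}{2J},\qquad\theta=\left(\frac{\beta\tau}{64}\right)^2.$$

Note that $\theta$ does not depend on $J$.

**Lemma 2.1.** *Consider any deterministic method.*

*(a) Suppose that $R$ blocks every state. Then for every starting state there are $F\in\mathcal F_\delta$, of class $C^\infty$ except possibly at its minimizer, and an infinite $\tau$-accurate run on $F(Rx)$ from this state such that*

$$f_k-f^*\ge\tfrac1{12}\,\theta^{\lceil k/J\rceil}(f_0-f^*),\qquad k\ge0.\tag{2.5}$$

*If (2.5) is required only for finitely many $k$, then $F$ can be taken of class $C^\infty$.*

*(b) Suppose that $R$ blocks the starting state with a vector $e$ parallel to $R^{-T}g_0$. Then there are $F\in\mathcal F_\delta\cap C^\infty$ and a $\tau$-accurate run with $f_J-f^*\ge(1-2\delta)(f_0-f^*)$.*

**Proof.** We build the function and the run in stages. At the start of stage $j$ we have:

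- a function $F_j\in\mathcal F_\delta\cap C^\infty$ and a finite $\tau$-accurate run on it;
- an open ball $B_j=B(c_j,\rho_j)$ that contains no iterate and on which $F_j(u)=\frac12|u-c_j|^2+\text{const}$.

Initially $F_0$ is the quadratic with Hessian $I$ and the prescribed data at $u_0$. Its minimizer is $c_0$, and $\rho_0=|u_0-c_0|$.

(i) *Waiting.* Take steps on $F_j$ with $g_+^Td=(\tau/2)g^Td$. For such a step, $|\nabla F_j(u_+)|\ge\tau\ell/2$ and $|\nabla F_j(u)|\le|\nabla F_j(u_+)|+1.23\,\ell$. Therefore $|\nabla F_j(u_+)|\ge(\tau/3)|\nabla F_j(u)|$, which gives $|u_+-c_j|\ge(\tau/4)|u-c_j|$.

If $J$ steps do not enter $B(c_j,\rho_j/4)$, end the stage with $F_{j+1}=F_j$, $c_{j+1}=c_j$ and $\rho_{j+1}=\rho_j/4$. Otherwise stop at the first iterate $\bar u$ in this ball. Its distance $a=|\bar u-c_j|$ satisfies $\tau\rho_j/16\le a<\rho_j/4$, and $B(c_j,a)$ contains no iterate.

(ii) *Moving the minimizer.* Let $e$ be a vector with which $R$ blocks the present state, with sign chosen so that $e^T(\bar u-c_j)\le0$. Add to $F_j$ the function (2.4) with $z=c_j$, $\rho=a$, $\alpha=0$ and $w=-\beta ae$. Its Hessian has norm at most $\delta/2$. Put

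$$c_{j+1}=c_j+\beta ae,\qquad\rho_{j+1}=\beta a/4.$$

The new function equals $\frac12|u-c_{j+1}|^2+\text{const}$ on $B_{j+1}$, and $e^T(c_{j+1}-\bar u)\ge\beta a$.

(iii) *Perturbed steps.* We now play $J$ rounds, acting as Proposer against a winning strategy of Chooser. Denote the current function by $F$. We verify inductively that it stays in $\mathcal F_\delta$, stays unchanged on $B_{j+1}$, and makes the whole run $\tau$-accurate.

All points with $F(u)\le F(\bar u)$ lie within $\sqrt{1.1/0.9}\,|\bar u-c_{j+1}|\le1.2a$ of $c_{j+1}$. Thus $\ell\le1.5a$ in each round.

The values $\lambda$ with $|\nabla F(u+\lambda\ell p)^Tp|\le\tau\ell/2$ form an interval in $[1/2,2]$ of length at least $0.9\tau$. At most $2J$ iterates lie in $B_j$. For each of them, the $\lambda$ for which $u+\lambda\ell p$ is closer to it than $2\mu\ell$ form a set of length at most $4\mu$. Since $8J\mu+2\mu<0.9\tau$, we can name $\hat\lambda$ outside these sets and at distance at least $\mu$ from the ends of the interval.

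Chooser's answer $\lambda$ gives $u_+=u+\lambda\ell p$, with $F(u_+)\le F(u)$. As $\eta\le\mu$ and $\mu\ell\le\beta a/4$, the ball $B(u_+,\mu\ell)$ lies in $B_j$ and contains no earlier iterate. Next we name

$$\hat\varphi=\frac{F(u_+)-F(u)}{\ell^2},\qquad\hat\xi=\frac{\nabla F(u_+)-\nabla F(u)}{\ell}.$$

This move is legal by (2.1). After the answer $(\varphi,\xi)$, we add (2.4) with

$$z=u_+,\qquad\rho=\mu\ell,\qquad\alpha=\ell^2(\varphi-\hat\varphi),\qquad w=\ell(\xi-\hat\xi).$$

The data at $u_+$ are now those of (2.2), and the earlier data are unchanged. The step is $\tau$-accurate because $\eta\le\tau/2$. The added Hessian has norm at most $2A\eta/\mu^2=\delta/(2J)$. All additions of this stage are supported in $B_j$, where $\nabla^2F_j=I$, so the function remains in $\mathcal F_\delta$.

By (2.3), each round changes $e^Tu$ by at most $3\eta a$, and $3J\eta\le\beta/2$. Hence $|u_+-c_{j+1}|\ge\beta a/2$. Neither $u_+$ nor the support of the last addition meets $B_{j+1}$, which completes the induction. The function obtained after $J$ rounds is $F_{j+1}$.

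(iv) *Passing to the limit.* Every stage has at least $J$ steps, and

$$\sqrt\theta\,\rho_j\le\rho_{j+1}\le\rho_j/4,\qquad B_{j+1}\subset B(c_j,\rho_j/2).$$

The difference $F_{j+1}-F_j$ is supported in $B_j$ and has Hessian bounded by $\delta$. Thus $F_j$ and $\nabla F_j$ converge uniformly, to some $F\in\mathcal F_\delta$ and its gradient. The minimizer of $F$ is $u^*=\lim c_j$, and $F$ is smooth elsewhere. The constructed run is a run on $F$.

For $j=\lceil k/J\rceil$ we have $u_k\notin B_j$, so $|u_k-u^*|\ge\rho_j/2$. Also $|u_0-u^*|\le3\rho_0/2$. Therefore

$$\frac{f_k-f^*}{f_0-f^*}\ge\frac{0.9\,\rho_j^2}{1.1\cdot9\,\rho_0^2}\ge\frac{\theta^j}{12}.$$

For finitely many $k$, the same estimate holds with a late $F_j$ in place of $F$. This proves (a).

For (b), choose the sign of $e$ so that $c_0-u_0=ae$ with $a>0$. Perform only (iii), starting from $F_0$, with $c_0$ in place of $c_{j+1}$ and $\mathbb R^N$ in place of $B_j$. Then $|u_J-c_0|\ge(1-\beta/2)a$ and $f_0-f^*=a^2/2$. The ratio of the gaps is at least $(1-\delta)(1-\beta)\ge1-2\delta$. □

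It remains to find blocking transformations. We split $v\in\mathbb R^N$ as $(v',v'')\in\mathbb R^r\times\mathbb R^q$, where $r+q=N$, and use

$$R=\begin{pmatrix}I&X\\0&\epsilon I\end{pmatrix},\qquad Rd=\begin{pmatrix}d'+Xd''\\\epsilon d''\end{pmatrix},\qquad R^T\xi=\begin{pmatrix}\xi'\\X^T\xi'+\epsilon\xi''\end{pmatrix}.\tag{2.6}$$

For small $\epsilon>0$, the function $f$ is nearly flat in the $q$-dimensional subspace $d'=-Xd''$.

### 2.2 Methods based on stored vectors

A *span method with $m$ vectors* maintains subspaces $S_k$ with

$$\dim S_k\le m,\qquad g_k,d_k\in S_k,\qquad S_{k+1}\subset S_k+\operatorname{span}\{g_{k+1}\}.$$

Its choices may be arbitrary functions of $R$ and of the entire history, which is its state.

**Theorem 2.1.** *Let $N\ge2m+2$. There is $C=C(\delta,\tau)$ with the following property. If $\chi\ge(CJ^3)^J$ and $R=\operatorname{diag}(I_{m+1},\chi^{-1/2}I_{N-m-1})$, then the conclusion of Lemma 2.1(a) holds for every span method with $m$ vectors.*

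**Proof.** Here $X=0$, $r,q>m$ and $\epsilon^2=1/\chi$. Define $C$ by $CJ^3=8/\eta$. Let $S_0$ be the subspace at the start of the game. Take a unit vector $e=(0,e'')$ with $e''\perp v''$ for all $v\in S_0$.

Chooser copies Proposer's moves, except that $\hat\xi'$ is moved by $\eta/2$ so that $\xi'$ has distance at least $\eta/2$ from $\{v':v\in S_i\}$. Then $|\xi|\le3$ and $g_+\ne0$.

Suppose that $|e^TRv|\le\mu_i|v'|$ on $S_i$, which holds with $\mu_0=0$. Any $v\in S_{i+1}$ has the form $w+\alpha R^T\xi$ with $w\in S_i$. We get $|\alpha|\le2|v'|/\eta$ and $|w'|\le7|v'|/\eta$, so

$$|e^TRv|\le\mu_i|w'|+3\epsilon^2|\alpha|\le(7/\eta)(\mu_i+\epsilon^2)|v'|.$$

Thus we can take $\mu_i\le\epsilon^2(8/\eta)^i$, which is at most $\eta$ for $i<J$. Since $|d'|\le|Rd|$, this gives (2.3). □

For large $\chi$, one can take $J$ of order $\log\chi/\log\log\chi$. That many iterations are needed, on average, for each further reduction of the gap by the factor $\theta$.

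### 2.3 Generic subspaces

A general method may store any algebraic function of its data. We will describe what it knows about $X$ by a subspace of $\mathbb R^{r\times q}$, and we need three lemmas on such subspaces.

In this subsection all fields are countable subfields of $\mathbb R$ containing a fixed field $\mathbb K_0$. A subspace is *defined over* a field if it has a basis with entries in that field.

A $\nu$-dimensional subspace $D\subset\mathbb R^r$ is *generic* if it is the column space of $\binom IY$, where the entries of $Y$ are algebraically independent over $\mathbb K_0$. Equivalently, every polynomial condition over $\mathbb K_0$ satisfied by $D$ holds for all $\nu$-dimensional subspaces. We then put $\pi=(-Y\ \ I)$, so that $\ker\pi=D$.

We use the following observation.

(G) Let $D'$ be defined over $\mathbb K'$ and contained in a generic $\nu$-dimensional subspace $D$. Add $\nu-\dim D'$ vectors whose entries are algebraically independent over $\mathbb K'$. The resulting subspace is generic.

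Indeed, a polynomial condition satisfied by it holds identically in the added vectors, and therefore holds for $D$.

Denote by $[D]$ the space of matrices with all columns in $D$, and by $\mathbb R^r\otimes Z$ the space of matrices with all rows in $Z$. A space $C$ of matrices, defined over $\mathbb K_0$, is *$h$-free* if $C\cap[E]=0$ for generic $E$ of dimension $h$. This does not depend on the choice of $E$. Every generic subspace of smaller dimension lies in such an $E$.

**Lemma 2.2.** *Let $C_0\subset\mathbb R^{r\times q}$ be defined over $\mathbb K_0$, with $\dim C_0<q(r-h-q)$. Then there is a $q\times q'$ matrix $Q$ over $\mathbb K_0$, of rank $q'\ge1$, such that $C_0Q$ is $h$-free.*

**Proof.** Let $C=C_0Q$, initially with $Q=I$, and suppose that $C$ is not $h$-free. We will find $Z\neq0$, defined over $\mathbb K_0$, such that $C'=C\cap(\mathbb R^r\otimes Z)$ satisfies

$$\dim C'\ge(r-h-q)\dim Z.\tag{2.7}$$

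Multiplying on the right by a basis matrix of $Z^\perp$ then removes $\dim Z$ columns and lowers $\dim C$ by $\dim C'$. By the hypothesis, repeating this cannot remove all $q$ columns. So (2.7) proves the lemma.

Let $Z(E)$ be the span of the rows of all matrices in $C\cap[E]$. For generic $E$ of dimension $i$, its dimension $\zeta_i$ depends only on $i$. We have $1\le\zeta_h\le\dots\le\zeta_{h+q}\le q$, so $\zeta_i=\zeta_{i+1}$ for some $i$ with $h\le i<h+q$.

Take vectors $w_1,\dots,w_i,\tilde w_1,\dots,\tilde w_i$ with algebraically independent entries. Replace the $w_l$ by the $\tilde w_l$ one at a time. Two consecutive spans $E,E'$ satisfy $Z(E)=Z(E+E')=Z(E')$. Their common value $Z$ is defined over both $\mathbb K_0(w)$ and $\mathbb K_0(\tilde w)$, hence over $\mathbb K_0$.

Write the first span $E$ as the column space of $\binom IY$. The space $C\cap[E]\subset C'$ has a basis $W_l=\binom{G_l}{YG_l}$ over $\mathbb K_0(Y)$, and the rows of the $G_l$ span $Z$. For a partial derivative $\partial$ with respect to an entry of $Y$, we have $\partial W_l\in C'$ and $\pi\,\partial W_l=(\partial Y)G_l$. These matrices span $\mathbb R^{r-i}\otimes Z$, which gives (2.7). □

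**Lemma 2.3.** *Let $C_0$ be $h$-free, let $1\le\nu<h\le r$, and let $D$ be generic of dimension $\nu$. Suppose that $C\subset C_0+[D]$ is defined over a field $\mathbb K'$ of transcendence degree less than $\nu(h-\nu)$ over $\mathbb K_0$. Then the columns of the matrices in $C\cap[D]$ do not span $D$.*

**Proof.** Let $D$ be the column space of $\binom IY$, and let $W_l=\binom{G_l}{YG_l}$ be a basis of $C\cap[D]$ over $\mathbb K'(Y)$. Choose $E\supset D$ of dimension $h$ with $C_0\cap[E]=0$. Then $C\cap[E]\subset[D]$.

The $\mathbb K'$-linear derivations $\partial:\mathbb K'(Y)\to\mathbb R$ are determined by $\partial Y$. They form a space whose dimension is the transcendence degree of $\mathbb K'(Y)$ over $\mathbb K'$. This exceeds $\nu(r-\nu)-\nu(h-\nu)$.

The $(r-\nu)\times\nu$ matrices with columns in $\pi E$ form a space of dimension $\nu(h-\nu)$. Hence some $\partial Y\ne0$ has all its columns in $\pi E$.

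Since $C$ is defined over $\mathbb K'$, we have $\partial W_l\in C$. Since $\pi\,\partial W_l=(\partial Y)G_l$, we also have $\partial W_l\in[E]$. Thus $\partial W_l\in[D]$, and $(\partial Y)G_l=0$ for all $l$. As $\partial Y\ne0$, the columns of the $G_l$ do not span $\mathbb R^\nu$. □

**Lemma 2.4.** *Let $C_0$ be $h$-free, $2\le h\le r$, and let $\mathbb K_0\subset\mathbb K_1\subset\dots$ be fields. Suppose that for all $i$:*

- *$C_i\supset C_0$ is defined over a subfield of $\mathbb K_i$ of transcendence degree less than $\lfloor h^2/4\rfloor$ over $\mathbb K_0$;*
- *$C_{i+1}\subset C_i+[\operatorname{span}\{w_{i+1}\}]$, where the entries of $w_{i+1}$ lie in $\mathbb K_{i+1}$ and are algebraically independent over $\mathbb K_i$.*

*Then no $C_i$ contains $\mathbb R^r\otimes\operatorname{span}\{z\}$ with $z\ne0$.*

**Proof.** Put $\nu=\lfloor h/2\rfloor$, so that $\nu(h-\nu)=\lfloor h^2/4\rfloor$. We show by induction that $C_i\subset C_0+[D_i]$, where $D_i$ is defined over $\mathbb K_i$ and is properly contained in a generic $\nu$-dimensional subspace. Start with $D_0=0$.

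By (G), the space $\tilde D=D_i+\operatorname{span}\{w_{i+1}\}$ lies in a generic $\nu$-dimensional subspace $D$. Since $C_0\subset C_{i+1}\subset C_0+[\tilde D]$, we have

$$C_{i+1}=C_0+(C_{i+1}\cap[\tilde D]).$$

Let $D_{i+1}$ be the span of the columns of the matrices in $C_{i+1}\cap[\tilde D]$. It is defined over $\mathbb K_{i+1}$, and it is a proper subspace of $D$ by Lemma 2.3. This completes the induction.

Finally, choose $E\supset D_i$ of dimension $h$ with $C_0\cap[E]=0$, and take $w\in E\setminus D_i$. If $wz^T\in C_i$, then $wz^T\in(C_0+[D_i])\cap[E]=[D_i]$. This forces $z=0$. □

### 2.4 General semialgebraic methods

Let $\mathbb P$ be the field of Puiseux series in $\epsilon$ with real coefficients, ordered so that $\epsilon$ is a positive infinitesimal. We use three standard results [3, Chapter 2]:

- Puiseux series over a real closed field form a real closed field.
- Real closed fields admit quantifier elimination.
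- Consequently, a first-order statement has the same truth value in all real closed fields containing a given ordered field of parameters.

For $v,w\in\mathbb P$, we write $v=O(w)$ if $|v|$ is at most a real multiple of $|w|$. We write $v=o(w)$ if $|v|$ is at most every positive real multiple of $|w|$. An element is *finite* if it is $O(1)$, and its standard part $\operatorname{st}v$ is its constant coefficient. For a set, $\operatorname{st}$ denotes the standard parts of its finite elements. We need two elementary facts.

(S1) Let $V$ be the solution space over $\mathbb P$ of a linear system with coefficients in a subfield $\mathbb L$. Then $\operatorname{st}V$ is a real subspace of the same dimension, defined over the field $\operatorname{st}\mathbb L$. To see this, take a basis matrix over $\mathbb L$ and normalize a square submatrix of largest absolute determinant to the identity. All entries become finite.

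(S2) Finite elements whose standard parts are algebraically independent over $\operatorname{st}\mathbb L$ are algebraically independent over $\mathbb L$. To see this, divide a polynomial relation by its largest coefficient and take standard parts.

**Lemma 2.5.** *Fix a semialgebraic method and $J$, and let $R$ have the form (2.6).*

*(a) Suppose that $n<\lfloor h^2/4\rfloor$ and $n<q(r-h-q)$ for a positive integer $h$. Then there is $X$ such that $R$ blocks every state for all sufficiently small $\epsilon>0$.*

*(b) Suppose that $q=1$ and $n<\lfloor r^2/4\rfloor$, and fix a state $\omega_0$. Then there is $X$ such that $R$ blocks $\omega_0$ with $e=(0,\dots,0,1)^T$ for all sufficiently small $\epsilon>0$.*

**Proof.** Let $\mathbb K\subset\mathbb R$ be a countable real closed field containing $\eta$ and the coefficients that define $\Phi$ and $\Psi$. In case (b), let it also contain the entries of $\omega_0$. Choose $X$ with entries algebraically independent over $\mathbb K$. Let $\mathbb K_0$ be the real closure of $\mathbb K(X)$ in $\mathbb R$, and $\mathbb L_0$ the real closure of $\mathbb K_0(\epsilon)$ in $\mathbb P$.

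The game is finite, so each blocking assertion is a first-order condition on $\epsilon$ with parameters in $\mathbb K_0$. By quantifier elimination, it holds for all small real $\epsilon>0$ if it holds for infinitesimal $\epsilon$.

Suppose that it fails there. Then there is a state $\omega_0\in\mathbb L_0^n$ from which Proposer wins the game over $\mathbb P$, for every $e$ in case (a) and for the given $e$ in case (b). We will choose $e$ depending only on $\omega_0$ and show that Chooser wins.

(i) *The strategy.* Chooser answers with real numbers close to the standard parts of Proposer's moves. The coordinates of the answers are chosen algebraically independent over $\mathbb K_0$ and all earlier answers. Call the entries of $X$ and these coordinates the *variables*.

Let $\mathbb K_i$ be the real closure of the field generated over $\mathbb K_0$ by the answers of the first $i$ rounds. Let $\mathbb L_i$ be the real closure of $\mathbb K_i(\epsilon)$ in $\mathbb P$. Its elements are series with coefficients in $\mathbb K_i$, and the state $\omega_i$ lies in $\mathbb L_i^n$. The next answer $\xi$ does not lie in $\mathbb L_i^N$, so $g_+\ne0$ by (2.2).

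By a derivation we mean a $\mathbb K(\epsilon)$-linear derivation $\partial:\mathbb L_i\to\mathbb P$. It is determined by its values on the variables, which are arbitrary. Let $\|\partial\|$ be the largest absolute value among them. The partial derivatives with respect to the variables act on the series coefficient by coefficient. They therefore commute with $\operatorname{st}$, and

$$\partial v=O(\|\partial\|\,|v|),\qquad v\in\mathbb L_i.\tag{2.8}$$

A value of $\Phi$ or $\Psi$ is algebraic over the field generated by $\mathbb K$ and the arguments. So a derivation that annihilates the arguments also annihilates the value.

Define the real subspace

$$T_i=\{\operatorname{st}\partial X:\ \partial\omega_0=\partial\omega_i=0,\ \ \partial X=O(1),\ \ \|\partial\|=o(1/\epsilon)\}\subset\mathbb R^{r\times q}.$$

Its elements are the changes of $X$ that can be hidden from the method by adjusting the answers. Let $C_i$ be its orthogonal complement for the trace inner product. Restricting derivations to $\mathbb L_0$ shows that $C_i\supset C_0$. By (S1), $C_0$ is defined over $\mathbb K_0$ and $\dim C_0\le n$.

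In case (a), take $Q$ from Lemma 2.2 and a real unit vector $e=(0,e'')$ with $e''$ in the range of $Q$. In case (b) we have $C_0=0$, and we take $Q=1$ and $h=r$.

(ii) *One round adds one vector.* Let $\lambda,\varphi,\xi$ be the answers of round $i+1$. Suppose that $\Delta=\operatorname{st}\partial X\in T_i$ satisfies $\Delta^T\xi'=0$. Put $\alpha=\partial\ell/\ell$ and $\tilde\alpha=\partial|Rd|/|Rd|$. Both are $O(\|\partial\|)$ by (2.8). Extend $\partial$ to $\mathbb L_{i+1}$ by

$$\partial\lambda=(\tilde\alpha-\alpha)\lambda,\qquad\partial\varphi=-2\alpha\varphi,\qquad\partial\xi'=-\alpha\xi',\qquad\partial\xi''=-\alpha\xi''-\epsilon^{-1}(\partial X)^T\xi'.$$

Since $(\partial X)^T\xi'=o(1)$, we still have $\|\partial\|=o(1/\epsilon)$. By (2.2) and (2.6), $\partial$ annihilates $t$, $f_+$ and $g_+$, and hence $\omega_{i+1}$. Thus $\Delta\in T_{i+1}$. Taking orthogonal complements gives

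$$C_{i+1}\subset C_i+[\operatorname{span}\{\xi'\}].\tag{2.9}$$

(iii) *The space $C_i$ depends on at most $n$ numbers.* Let $\mathbb L\subset\mathbb L_i$ be the real closure of $\mathbb L_0(\omega_i)$. Write $\operatorname{td}$ for transcendence degree. By (S2),

$$\operatorname{td}(\operatorname{st}\mathbb L/\mathbb K_0)\le\operatorname{td}(\mathbb L/\mathbb L_0),\qquad\operatorname{td}(\mathbb K_i/\operatorname{st}\mathbb L)\le\operatorname{td}(\mathbb L_i/\mathbb L).$$

The left sides and the right sides both add up to the number of coordinates of the answers. So both inequalities are equalities.

Choose a tuple $v$ of finite elements of $\mathbb L$ such that $\operatorname{st}v$ is a transcendence basis of $\operatorname{st}\mathbb L$ over $\mathbb K_0$. Then $v$ is a transcendence basis of $\mathbb L$ over $\mathbb L_0$, and it has at most $n$ entries.

The Jacobian of $(X,v)$ with respect to the variables has finite entries. Its standard part is the Jacobian of $(X,\operatorname{st}v)$, which has full row rank by algebraic independence. Thus the Jacobian has a right inverse with finite entries. Consequently, any prescribed values $(\partial X,\partial v)$ are attained by a derivation with $\|\partial\|=O(|\partial X|+|\partial v|)$. Conversely, $\partial v=O(\|\partial\|)$ for every derivation.

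The conditions $\partial\omega_0=\partial\omega_i=0$ are linear equations for $(\partial X,\epsilon\,\partial v)$ with coefficients in $\mathbb L$. If $V$ is their solution space, the preceding estimates give

$$T_i=\{\Delta:(\Delta,0)\in\operatorname{st}V\}.$$

By (S1), $C_i$ is therefore defined over $\operatorname{st}\mathbb L\subset\mathbb K_i$. This field has transcendence degree at most $n$ over $\mathbb K_0$.

(iv) *Conclusion.* By (2.9) and (iii), Lemma 2.4 applies to the spaces $C_iQ$. Suppose that $d=\Psi(\omega_i)$ violates (2.3). By (2.6),

$$d''\ne0,\qquad d'+Xd''=O(\epsilon|d''|),\qquad|e''^Td''|>\eta|d''|.$$

Thus $z=\operatorname{st}(d''/|d''|)$ satisfies $Q^Tz\ne0$.

For every derivation in the definition of $T_i$ we have $\partial d=0$, and (2.8) gives

$$(\partial X)d''=\partial(d'+Xd'')=O(\|\partial\|\,\epsilon|d''|)=o(|d''|).$$

Hence $\Delta z=0$ for all $\Delta\in T_i$. It follows that $C_iQ$ contains $\mathbb R^r\otimes\operatorname{span}\{Q^Tz\}$, contrary to Lemma 2.4. So Chooser wins, a contradiction. □

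**Theorem 2.2.** *Consider a semialgebraic method with memory $M$, and let positive integers $q,h$ satisfy*

$$M+2N+1<\min\{\lfloor h^2/4\rfloor,\ q(N-2q-h)\}.\tag{2.10}$$

*For every $J$ there is a nonsingular $R$, differing from the identity only in $q$ columns, with the following property. From every starting state, even one that depends on $R$, there are $F\in\mathcal F_\delta$ and an infinite $\tau$-accurate run on $F(Rx)$ that satisfies (2.5). In particular,*

$$\liminf_{k\to\infty}(f_k-f^*)^{1/k}\ge\theta^{1/J},$$

*where $\theta$ depends only on $\delta$ and $\tau$. The method therefore has no invariant rate.*

*Condition (2.10) can be satisfied whenever $M+2N+1<4\lfloor N/10\rfloor^2$. For $M=mN$ with fixed $m$ and large $N$, it can be satisfied with $q=m+3$.*

**Proof.** Combine Lemma 2.5(a) with Lemma 2.1(a). For small $\delta$ and $\tau$ the run satisfies (1.1) by (2.1), and $\theta^{1/J}\to1$ as $J\to\infty$.

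For the first special case, take $q=\lfloor N/10\rfloor$ and $h=4q$. For the second, take $h=2\lceil\sqrt{(m+3)N}\rceil$. Then $q(N-2q-h)=(m+3)N-O(\sqrt N)$, which exceeds $(m+2)N+1$ for large $N$. □

**Theorem 2.3.** *Consider a semialgebraic method with $M+2N+1<\lfloor(N-1)^2/4\rfloor$. For every $J$ there are a function $F\in\mathcal F_\delta\cap C^\infty$, a nonsingular $R$ differing from the identity in one column, and a $\tau$-accurate run with*

$$f_J-f^*\ge(1-2\delta)(f_0-f^*).$$

*The method therefore has no invariant bound.*

**Proof.** Let $e=(0,\dots,0,1)^T$. Start from $x_0=0$, $f_0=0$, $g_0=-e$, with the memory that the method assigns to these data. For $R$ of the form (2.6) with $q=1$, we have $R^{-T}g_0=-e/\epsilon$. Now apply Lemma 2.5(b) and Lemma 2.1(b). □

## 3 A method with an invariant bound

The leading constant in Theorem 2.3 is attained by the restarted projected gradient method, see [14]. We use the storage scheme familiar from the implicit LU algorithm [1].

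The method works in cycles. Number the iterations within a cycle from zero, and let $\Pi_i$ be the orthogonal projector onto $\{y_0,\dots,y_{i-1}\}^\perp$.

(1) If $\Pi_ig_i=0$, stop when $g_i=0$, and otherwise begin a new cycle.

(2) If $\Pi_ig_i\ne0$, take a step in the direction $d_i=-\Pi_ig_i$.

Only $\operatorname{span}\{y_0,\dots,y_{i-1}\}$ has to be stored. Its reduced echelon form has at most $i(N-i)$ free entries, and one integer encodes the pivot set. So this is a semialgebraic method with memory $\lfloor N^2/4\rfloor+1$.

**Theorem 3.1.** *Let $0\le\delta<1$ and $\kappa=(1+\delta)/(1-\delta)$. On every problem (1.2), with any stepsizes satisfying (1.1), this method gives*

$$f_k-f^*\le\left(1-\frac{2\varepsilon_1(1-\varepsilon_2)}{N^2\kappa^{2N-1}}\right)^{\lfloor k/N\rfloor}(f_0-f^*).$$

**Proof.** Consider one cycle and put $b_i=s_i^Ty_i>0$. We have $y_j^Ts_i=0$ for $j<i$. Thus the $y_i$ are linearly independent, and the cycle has $\nu\le N$ steps. At its end $g_\nu$ lies in their span, so

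$$g_0=\sum_{i<\nu}\alpha_i\,y_i/\sqrt{b_i}$$

for some coefficients $\alpha_i$.

From (1.2) we have $|R^{-T}y_i-Rs_i|\le\delta|Rs_i|$ and $b_i\ge(1-\delta)|Rs_i|^2$. Hence, for $i>j$,

$$|y_i^Ts_j|=|y_i^Ts_j-y_j^Ts_i|\le2\delta|Rs_i||Rs_j|\le(\kappa-1)\sqrt{b_ib_j}.$$

Put $\Gamma=\max_j|g_j^Ts_j|/\sqrt{b_j}$. Multiply the expansion of $g_0$ by $s_j^T/\sqrt{b_j}$ and use $g_0^Ts_j=g_j^Ts_j$. This gives

$$|\alpha_j|\le\Gamma+(\kappa-1)\sum_{i>j}|\alpha_i|,\qquad\text{and so}\qquad\sum_i|\alpha_i|\le N\kappa^{N-1}\Gamma.$$

By (1.1), $\Gamma^2\le(f_0-f_\nu)/(\varepsilon_1(1-\varepsilon_2))$. Since $F$ is convex with a $(1+\delta)$-Lipschitz gradient, $|R^{-T}y_i|^2\le(1+\delta)b_i$. Strong convexity now gives

$$f_0-f^*\le\frac{|R^{-T}g_0|^2}{2(1-\delta)}\le\frac{N^2\kappa^{2N-1}}{2\varepsilon_1(1-\varepsilon_2)}\,(f_0-f_\nu).$$

This is the asserted contraction for one cycle, and $k$ iterations contain at least $\lfloor k/N\rfloor$ cycles. □

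For every $\delta\in(0,1)$, the least memory of a semialgebraic method with an invariant bound is therefore $N^2/4+O(N)$. The least memory for an invariant rate lies between $N^2/25-O(N)$ and $N^2/4+1$.

## 4 Consequences for known methods

The updates and corrections tested in [17] use only arithmetic operations, square roots and comparisons. With a matrix $U$ of $m$ columns, they store $mN+O(N)$ numbers, so Theorem 2.2 applies for large $N$.

They are also span methods with $m+5$ vectors: the columns of $U$, the current gradient, and the last two pairs $(s,y)$. For the value $m=10$ used in [17], Theorem 2.1 applies in every dimension $N\ge32$. It remains valid for any rule that selects the scalar parameters and the discarded direction. The limited-memory BFGS method [12] with $m$ pairs and a scalar initial matrix is a span method with $2m+1$ vectors, and is covered for $N\ge4m+4$.

The quadratic termination of these methods, which is independent of the conditioning, thus does not extend to an invariant rate on $\mathcal F_\delta$ for any $\delta>0$. Theorem 2.2 shows that the cause is the amount of memory and not the particular update.

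The results have the following limits.

- The lower bounds concern deterministic methods that receive data only from accepted points, with worst-case stepsizes. They do not cover exact line searches or one fixed line search routine.
- The function with an infinite slow run need not be twice differentiable at its minimizer. Infinitely differentiable functions give slow runs of every prescribed finite length.
- Theorems 2.2 and 2.3 do not quantify how ill-conditioned $R$ must be. Theorem 2.1 does so for span methods.
- For the invariant rate, the constant in front of $N^2$ remains undetermined between $1/25$ and $1/4$.
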